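# Counting the peaks of the Katz centrality distribution on undirected random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution $P(K)$ of the Katz centrality on a random network shows distinct peaks at low mean degree $c$, and these have been reported to merge into one as $c$ grows. We ask how many peaks there really are. Taking the attenuation factor $\alpha=\theta/c$, with $\theta\in(0,1)$ fixed and $c\to\infty$, we prove three results. (i) For Poisson degrees truncated to $[ac,bc]$, with $0<a<1<b<1/\theta$, the cavity solution is a smooth envelope times a Jacobi theta function, on a window carrying almost all of the mass. The number of peaks in this window is asymptotic to $\kappa c$, with an explicit $\kappa>0$. (ii) For truncated Conway–Maxwell–Poisson degrees with variance-to-mean ratio $F=c^{o(1)}$, the peaks in the window merge at the sharp threshold $2\pi^2\theta^2F=\log c+\log\log c+O(1)$. (iii) The theta-function ripple also appears in the histogram of a single Erdős–Rényi graph with $\log N\le c=o(N)$. We further show that, for a fixed non-regular degree distribution with maximal degree below $1/\alpha$, the centrality has a $C^\infty$ density exactly when the minimal degree is at least three.

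## I. Introduction

Centrality measures assign a score to each node of a network, and the histogram of the scores is a basic summary of its architecture. Several peaks in the histogram suggest several classes of nodes. To judge such a reading, one needs to know how many peaks a network without any planted structure would produce.

For the Katz centrality [1], Bartolucci, Caravelli, Caccioli and Vivo [2] characterized the distribution $P(K)$ on locally tree-like graphs through cavity equations, which they solved by population dynamics. At low mean degree $c$ they found one peak for each degree. On increasing $c$ at fixed attenuation factor $\alpha$, they observed a crossover to a unimodal shape. Since $\alpha c$ must stay below one, this crossover has only a limited range in which to complete. Does it ever complete?

The available rigorous results do not resolve individual peaks. Concentration theorems for centralities [3,4] compare the centrality vector with that of an averaged network. Regularity theorems for distributional fixed points [5–7] treat linear recursions, whereas the Katz recursion is nonlinear. Multimodality of compound Poisson laws is classical [8], and Poisson summation has been used to construct Gaussian mixtures with many modes [9]. The mechanism of [9] is also at work here. However, a central limit theorem cannot count peaks, because it gives no control on the derivatives of a density. We know of no earlier estimate of the number of peaks of a centrality distribution.

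In this paper, we determine this number at large $c$, for truncated degree distributions and away from the extreme tails. For Poisson degrees the peaks do not merge: at every fixed $\theta=\alpha c\in(0,1)$, their number grows linearly in $c$. The apparent crossover is the damping of a periodic ripple by a factor $e^{-2\pi^2\theta^2}$, which can be small but does not tend to zero. Within a standard overdispersed family, the peaks merge only when the variance of the degrees exceeds the mean by a factor of order $\log c$. The main tool is an exact identity that expresses the distribution function of the nonlinear recursion through a sum of independent scalars.

The paper is organized as follows. Section II introduces the cavity fields and this identity. Section III treats a single Erdős–Rényi graph. Section IV decides when $P(K)$ is a smooth density. Section V derives its large-$c$ expansion, and Section VI proves the main result, Theorem 4. Section VII compares the results with [2], and Section VIII concludes.

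## II. Katz centrality and cavity fields

Let $G$ be the adjacency matrix of a graph. The shifted Katz centralities are
$$\mathbf x=\mathbf 1+\mathbf K=R\mathbf 1,\qquad R=\sum_{n\ge0}\alpha^nG^n. \tag{1}$$
Except in Section III, degrees are at most $\Delta$ and $\alpha G$ is sub-stochastic, with $\rho=\alpha\Delta<1$. Put $B=1/(1-\rho)$. The walks of length at least $n$ from a node have total weight at most $B\rho^n$. Hence, with $d$ the graph distance,
$$1\le x_u\le B,\qquad \alpha^{d(u,v)}\le R_{uv}\le B\rho^{d(u,v)}. \tag{2}$$

The configuration model with degree distribution $p$ converges locally to a random tree [10]. Its root $o$ has $k\sim p$ children, and every other node has $D\sim\hat p$ children, where $\hat p(j)\propto(j+1)p(j+1)$. Since (1) converges uniformly, the empirical distribution of centralities converges to the law of $K=x_o-1$. We write $P(K)$ for its density, when there is one. A *peak* is a local maximum at which $P>0$.

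For a node $v\neq o$, let $\mu$ and $V$ be the values of $x_v$ and $R_{vv}$ in the subtree formed by $v$ and its descendants. They satisfy $1\le V\le\mu\le B$ and the cavity equations of [2],
$$V=\frac1{1-\alpha^2\sum_{\ell=1}^DV_\ell},\qquad \mu=V\Big(1+\alpha\sum_{\ell=1}^D\mu_\ell\Big), \tag{3}$$
where the $(\mu_\ell,V_\ell)$ are independent copies of $(\mu,V)$. The same formula, with $k$ in place of $D$, gives $x_o$.

If the shifted centrality of the parent of $v$ is held at $y$, that of $v$ equals
$$X(y)=\mu+\alpha yV=\frac{1+\alpha y+\alpha\sum_\ell\mu_\ell}{1-\alpha^2\sum_\ell V_\ell}. \tag{4}$$
Multiplying out the positive denominator, we obtain
$$X(y)\le z\quad\Longleftrightarrow\quad\sum_\ell X_\ell(z)\le\frac{z-1}\alpha-y. \tag{5}$$
For fixed $z$, the right-hand side involves only a sum of i.i.d. scalars. Passing to distribution functions in a fractional linear recursion is a familiar device for disordered chains [11].

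Let $g_s$ be the centered Gaussian density of variance $s$. By Poisson summation,
$$\Theta_s(\varphi):=\sum_{k\in\mathbb Z}g_s(\varphi-k)=1+2\sum_{n\ge1}q^{n^2}\cos2\pi n\varphi,\qquad q=e^{-2\pi^2s}. \tag{6}$$
Define
$$\eta_s=\Theta_s'/\Theta_s,\qquad M(s)=\max_\varphi\eta_s(\varphi).$$
For $s$ bounded away from zero, $\Theta_s$ is bounded away from zero, and $\Theta_s-1$ and each of its derivatives in $(s,\varphi)$ are $O(q)$. Moreover, together with its derivatives,
$$\eta_s(\varphi)=-4\pi q\sin2\pi\varphi+O(q^2). \tag{7}$$

**Lemma 1.** *The odd periodic function $\eta_s$ has exactly two critical points per period, both nondegenerate. The function $M$ is positive and real-analytic.*

*Proof.* The theta function has one simple zero per cell of the lattice generated by $1$ and $2\pi is$, and $\eta_s'$ is elliptic for this lattice [12]. It has one double pole per cell, hence two zeros counted with multiplicity. The maximum and minimum of $\eta_s$ on the real period account for both. Analyticity of $M$ follows from the implicit function theorem. ∎

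Below, $C$ and $\epsilon$ denote positive constants that may change from line to line.

## III. Peaks on a single instance of a random graph

We begin with the Erdős–Rényi graph itself, without truncation, where the origin of the ripple is easiest to see.

**Theorem 1.** *Let $G$ be an Erdős–Rényi graph on $N\to\infty$ nodes with edge probability $c/N$, where $\log N\le c=o(N)$. Fix $\theta\in(0,1)$, and put $\alpha=\theta/c$ and $\delta=\alpha\bar x$, where $\bar x=N^{-1}\sum_ix_i$. Fix an integer $h\geq 1$ and let $I_j=[j/h,(j+1)/h)$. Then, in probability,*
$$\sum_{j\in\mathbb Z}\bigg|\frac{\#\{i:K_i/\delta\in I_j\}}N-\int_{I_j}g_c(w-c)\,\Theta_{\theta^2}(w-\theta)\,dw\bigg|\longrightarrow0. \tag{8}$$
*For every sufficiently large fixed $h$, the number of local maxima of this histogram, divided by $\sqrt c$, tends to infinity in probability.*

*Proof.* For $c\ge\log N$, one has $\|G-\mathbb EG\|\le C\sqrt c$ with probability tending to one [13, Theorem 5.2]. On this event, (1) converges for large $N$. Let $\Pi$ be the projection onto $\mathbf 1^\perp$ and $\mathbf k$ the degree vector. Then $\|G\Pi\|=O(\sqrt c)$ and $\|\Pi\mathbf k\|=O(\sqrt{cN})$.

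The vector $\boldsymbol\xi=\Pi\mathbf x/\bar x$ solves $\boldsymbol\xi=\alpha\Pi\mathbf k+\alpha\Pi G\boldsymbol\xi$, so $\|\boldsymbol\xi-\alpha\Pi\mathbf k\|=O(\sqrt N/c)$. Also $\mathbf K/\delta=\mathbf k+G\boldsymbol\xi$, and the average degree is $c+O(\sqrt{c/N})$ in probability. Therefore
$$\frac1N\sum_i\Big(\frac{K_i}\delta-k_i-\zeta_i\Big)^2\to0,\qquad\zeta_i=\alpha\sum_{j\sim i}(k_j-c). \tag{9}$$

Fix $A$, take $|k-c|\le A\sqrt c$, and condition on $k_1=k_2=k$. With probability tending to one, nodes $1$ and $2$ are not adjacent and have $n_{12}=o(c)$ common neighbors. Given their neighborhoods, $\zeta_1$ and $\zeta_2$ are affine in the remaining independent edge indicators, with coefficients at most $2\alpha$. Their means tend to $\theta$ and their variances to $\theta^2$. Their covariance is at most $\alpha^2(c/N)(k^2+Nn_{12})\to0$. By Lindeberg's theorem, they converge to independent Gaussians. The same marginal limit holds given only $k_1=k$.

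We also have $\mathbb P(k_1=k)\sim g_c(k-c)$ and $\mathbb P(k_1=k_2=k)\sim g_c(k-c)^2$, while $Ng_c(k-c)\to\infty$. Thus, for each fixed interval $I$,
$$\frac{\#\{i:k_i=k,\ \zeta_i\in I\}}{Ng_c(k-c)}\longrightarrow\int_Ig_{\theta^2}(\zeta-\theta)\,d\zeta$$
in $L^2$, uniformly in $k$. Sum over these $k$ and over the bins contained in $[-A,A]$, and then let $A\to\infty$. This proves (8) with $k_i+\zeta_i$ in place of $K_i/\delta$.

By (9), apart from $o(N)$ nodes, the replacement affects only nodes for which $k_i+\zeta_i$ is within $\epsilon$ of a bin edge. Their limiting fraction vanishes as $\epsilon\to0$, which proves (8).

Finally, $\Theta_{\theta^2}$ is not constant, so for large $h$ its integrals over the bins of one period are not all equal. By (8), all but $o(\sqrt c)$ of the bins in $|w-c|\le A\sqrt c$ have relative error $o(1)$. There are therefore at least $(2A-o(1))\sqrt c$ local maxima, and $A$ is arbitrary. ∎

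Each degree thus produces a bump whose width is $\theta$ times the distance to the next bump, whatever the value of $c$. To count the peaks exactly, we turn to the density over the ensemble.

## IV. Smoothness of $P(K)$ at fixed degree distribution

All the randomness in (3) is discrete, so a smooth density cannot be taken for granted.

**Theorem 2.** *Let $p$ charge at least two degrees, with maximal degree $\Delta<1/\alpha$. The law of $K$ has a $C^\infty$ density on $\mathbb R$ if and only if the minimal degree is at least $3$. In that case, $P$ has at least $2^{n(n-1)/2}$ peaks whenever $n\ge1$ and $\alpha\Delta^{n+1}\le1/2$.*

*Proof.* Suppose that the minimal degree is at least $3$. We show that $\mathbb Ee^{itx_o}$ decays faster than every power of $t$. In the spirit of [14], we condition on most of the randomness and approximate what remains by a simpler variable.

*Hiding distant subtrees.* Along the path $o=u_0,\dots,u_n=v$, the last-exit decomposition of walks gives $R_{ov}=\alpha^n\prod_jV_{u_j}$, with $V_o=R_{oo}$. If two trees agree up to generation $n$, their values of $V_{u_j}\geq1$ differ by at most $B\rho^{n-j}$. Their values of $R_{ov}$ therefore agree within the factor $C_0=\prod_{j\ge0}(1+B\rho^j)$. Put $\epsilon_1=1/(BC_0)$.

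For large $t$, let $m=\lceil\log^2t\rceil$. Take the first $m$ nodes of generation $\lceil\log_2m\rceil$, and follow from each the ray of first children. Reveal the tree one generation at a time. When a node $v$ of a ray appears, compute $r(v)=R_{ov}$ in the tree revealed so far. Let $v_i$ be the first node of the $i$-th ray with $r(v_i)\le\epsilon_1/t$, which exists by (2). Hide its first child and all descendants of that child.

Let $T_0$ be the tree eventually revealed. Given $T_0$ and the $v_i$, the hidden subtrees are independent and have their original law. From now on $R$ and $\mathbf x^0$ refer to $T_0$.

By (2), each $v_i$ has depth at least $\log t/\log(1/\alpha)$, whereas the rays separate at depth $O(\log\log t)$. Also, one step along a ray multiplies $r$ by at least $\alpha$. Hence, for a constant $\beta>0$,
$$\alpha^2\epsilon_1\le\tau_i:=\alpha tR_{ov_i}\le\frac1B,\qquad R_{v_iv_l}\le Bt^{-2\beta}\quad(i\ne l). \tag{10}$$

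*Expansion.* Let $\xi_i$ be the shifted centrality, in the full tree, of the $i$-th hidden child, and let $(\mu_i,V_i)$ be its cavity fields. For $u\in T_0$ we have $x_u=x_u^0+\alpha\sum_iR_{uv_i}\xi_i$, while $\xi_i=\mu_i+\alpha V_ix_{v_i}$. Thus
$$tx_o=tx_o^0+\sum_i\tau_i\xi_i,\qquad\xi_i=A_i+U_i\sum_{l\ne i}R_{v_iv_l}\xi_l, \tag{11}$$
where
$$A_i=\frac{\mu_i+\alpha V_ix^0_{v_i}}{1-\alpha^2V_iR_{v_iv_i}},\qquad U_i=\frac{\alpha^2V_i}{1-\alpha^2V_iR_{v_iv_i}}.$$
The denominator is at least $1/B$, since its product with $\xi_i$ is at least $1$. The pairs $(A_i,U_i)$ are conditionally independent, with $0\le A_i\le B$ and $0\le U_i\le B^2$.

The variable $A_i$ is the shifted centrality of the $i$-th hidden child when only its own subtree is restored. Giving that node an additional branch raises $A_i$ by at least $\alpha$. Conditioning on its number of children therefore gives $\operatorname{Var}A_i\ge\alpha^2\hat p(j)\hat p(j')$, for distinct $j,j'$ in the support of $\hat p$. Using (10) and $\cos\xi\le1-\xi^2/3$ on $[-1,1]$, we get $|\mathbb Ee^{i\tau_iA_i}|\le e^{-\epsilon}$.

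Iterating (11) writes $E=\sum_i\tau_i(\xi_i-A_i)$ as a series. Its $j$-th term is a sum of monomials in the pairs $(A_i,U_i)$, each involving at most $j+1$ indices. Their sup norms add up to at most $m(mB^3t^{-2\beta})^j\le t^{-j\beta}$.

For fixed $n$, it follows that $e^{iE}$ is a polynomial up to an error $O(t^{-n\beta})$. Its monomials involve at most $n^2$ indices each, and their sup norms have bounded sum. Averaging each monomial over the other indices, we find
$$|\mathbb Ee^{itx_o}|\le C_n\big(e^{-\epsilon(m-n^2)}+t^{-n\beta}\big).$$
Since $n$ is arbitrary, the density exists and is $C^\infty$.

*Converse.* If degree $0$ or $1$ is allowed, finite trees produce atoms. If the minimal degree is $2$, then $x_o\ge x_-=1/(1-2\alpha)$. With probability at least $\epsilon^n$, all nodes within distance $n$ of the root have degree $2$, and then $x_o\le x_-+B\rho^n$. A $C^\infty$ density would vanish to infinite order at $x_-$, contradicting this bound.

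*Peaks.* Write $K=\sum_{j\geq1}\alpha^j\Omega_j$, where $\Omega_j\le\Delta^j$ counts the walks of length $j$ from the root. If two sequences first differ at $j\le n$, their values of $K$ differ by at least $\alpha^j(1-B\alpha\Delta^{j+1})\ge3\alpha^n/7$. Distinct values of $(\Omega_1,\dots,\Omega_n)$ thus give separated compact pieces of the support, and each piece contains a peak.

Finally, $\Omega_j$ is the size of generation $j$ plus a function of the earlier generations. Given those, it takes at least $2^{j-1}$ values. Multiplying over $j\le n$ completes the proof. ∎

## V. Probability $P(K)$ at large mean degree

Fix $\theta\in(0,1)$ and $0<a<a'<1<b'<b<1/\theta$. We let $c\to\infty$ with $\alpha=\theta/c$, and take the truncated Conway–Maxwell–Poisson degree distribution [15]
$$p(k)\propto\Big(\frac{c^k}{k!}\Big)^{1/F},\qquad ac\le k\le bc,\qquad1\le F=c^{o(1)}. \tag{12}$$
Its mean and variance are asymptotic to $c$ and $Fc$, and $F=1$ is the Poisson case. Some upper cutoff is unavoidable on the tree, since a node of degree above $\alpha^{-2}$ makes (1) diverge. Theorem 2 shows that some lower cutoff is needed for smoothness.

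We may now take $B=1/(1-\theta b)$. Constants depend only on $\theta,a,a',b,b'$. The notation $\tilde O(A)$ means a quantity bounded by $c^{o(1)}A$, uniformly in the other variables.

### A. Moments of the cavity fields

Write $\bar Z=\mathbb EZ$ and $Z^\circ=Z-\bar Z$. Let $\|Z\|_\psi$ be the sub-Gaussian norm. It controls all fixed moments, and $\|\sum Z_i\|_\psi^2\le C\sum\|Z_i\|_\psi^2$ for independent centered variables [16].

By Stirling's formula, both $p(j)$ and $\hat p(j)$ equal $g_{Fc}(j-c)(1+\tilde O(c^{-1/2}))$ for $|j-c|\le\sqrt{Fc}\log c$. Both are at most $Cg_{CFc}(j-c)$ everywhere. Consequently
$$\bar D=c+\tilde O(1),\qquad\operatorname{Var}D=Fc\,(1+\tilde O(c^{-1/2})),\qquad\|D^\circ\|_\psi\le C\sqrt{Fc}.$$
Moreover, $\hat p$ dominates a fixed multiple of the uniform law on $\lceil\sqrt{Fc}\rceil$ consecutive integers, so
$$|\mathbb Ee^{i\tau D}|\le1-\epsilon\min(c\tau^2,1),\qquad|\tau|\le1. \tag{13}$$

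From (3) we get $V=1+O(1/c)$, and then $V=1+\alpha^2D+O(c^{-2})$. Hence $\|V^\circ\|_\psi=\tilde O(c^{-3/2})$. Likewise,
$$\mu=1+\alpha\bar\mu D+\alpha\sum_{\ell\le D}\mu_\ell^\circ+O(1/c).$$
The third term has norm at most $Cc^{-1/2}\|\mu^\circ\|_\psi$. Since $\mu$ is bounded, this gives $\|\mu^\circ\|_\psi\le C\sqrt{F/c}$, so the third term in fact has norm $\tilde O(1/c)$. Thus $\bar\mu=(1-\theta)^{-1}+\tilde O(1/c)$ and, for $0\le y\le2B$,
$$\|X(y)-1-\alpha\bar\mu D\|_\psi=\tilde O(1/c),\qquad\operatorname{Var}X(y)=\bar\mu^2\,\frac{\theta^2F}c\big(1+\tilde O(c^{-1/2})\big). \tag{14}$$

### B. Control of all frequencies

Oscillations on arbitrarily small scales could create additional peaks. To exclude them, we need a quantitative bound on $\Phi_y(t)=\mathbb Ee^{itX(y)}$ at every frequency.

**Lemma 2.** *For large $c$ and $0\le y\le2B$,*
$$|\Phi_y(t)|\le\begin{cases}e^{-\theta^2t^2/(4c)},&|t|\le c^{2/5},\\ \min\big(1-c^{-1/4},\ c^{11/10}/|t|\big),&|t|> c^{2/5}.\end{cases} \tag{15}$$
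*Moreover, let $X$ be the ratio in (4) with exactly $k\in[ac-1,bc]$ terms, and let $z_{k,y}$ be its value when every field is replaced by its mean. The distribution function $\mathcal F$ of $Z=(X-z_{k,y})/\alpha$ satisfies*
$$|\mathcal F^{(r)}(\xi)|\le Ce^{-\epsilon\xi^2/F},\qquad1\le r\le4. \tag{16}$$

*Proof.* Let $\mu^{(0)}$ be $\mu$ plus an independent uniform variable on $[0,1/c]$. Define $\mu^{(n+1)}=V(1+\alpha\sum_\ell\mu_\ell^{(n)})$, leaving $V$ unchanged. Since $\alpha\Delta V\le\theta b+O(1/c)<1$, we have $0\le\mu^{(n)}-\mu\le1/c$, and $\mu^{(n)}\to\mu^{(\infty)}:=\mu$. The estimates of Section V A hold uniformly in $0\le n\le\infty$. Write $\Phi^{(n)}_y$ for the corresponding characteristic functions.

*Step 1: for each $n$, (15) implies (16) for inputs $(\mu_\ell^{(n)},V_\ell)$.* From (15), for $\tau\ge0$,
$$\int_{|t|\ge\tau}(1+|t|)^5|\Phi^{(n)}_z(t)|^{k-5}\,dt\le Ce^{-\epsilon\tau^2}+e^{-\sqrt c}. \tag{17}$$
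By (5) and Fourier inversion, for $0<z<2B$,
$$\mathbb P(X\le z)=\frac1{2\pi}\int\frac{1-e^{-it((z-1)/\alpha-y)}}{it}\,\Phi^{(n)}_z(t)^k\,dt. \tag{18}$$
This interval contains the support of $X$. Each derivative $\alpha\partial_z$ costs a factor $O(|t|)$ and uses up at most one factor $\Phi_z^{(n)}$. By (17), the derivatives of $\mathcal F$ of orders $1$ to $5$ are bounded by $C$.

Next, $|Z|\le C|\sum(\mu_\ell^{(n)})^\circ|+C\alpha|\sum V_\ell^\circ|$, so $\|Z\|_\psi\le C\sqrt F$. On a half-line, the Landau–Kolmogorov inequality states that
$$\|f^{(r)}\|_\infty\le C\|f\|_\infty^{1-r/5}\|f^{(5)}\|_\infty^{r/5}.$$
Applying it to $1-\mathcal F$ on $[\xi,\infty)$ for $\xi\geq0$, and to $\mathcal F$ on $(-\infty,\xi]$ for $\xi\le0$, gives (16).

*Step 2: frequencies up to $2c^{11/10}$.* For $|t|\le c^{2/5}$, the first line of (15) follows from (14) by Taylor expansion. Indeed, the cubic remainder is $\tilde O(|t|^3c^{-3/2})=o(t^2/c)$.

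For $c^{2/5}\le|t|\le c^{9/10}$, Eqs. (13) and (14) give
$$|\Phi^{(n)}_y(t)|\le1-\epsilon\min(t^2/c,1)+\tilde O(|t|/c)\le1-c^{-1/4}.$$

For $c^{9/10}\le|t|\le2c^{11/10}$ and $1\le n\le\infty$, replace $V$ by $\bar V$ in $V(1+\alpha y+\alpha\sum\mu_\ell^{(n-1)})$. Using the first line of (15), we get
$$|\Phi^{(n)}_y(t)|\le|\Phi^{(n-1)}_0(\alpha\bar Vt)|^{ac-1}+\tilde O(|t|c^{-3/2})\le e^{-\epsilon c^{-1/5}}+\tilde O(c^{-2/5})\le1-c^{-1/4}.$$
The case $n=0$ follows from $|\Phi_y^{(0)}|\le|\Phi_y^{(\infty)}|$.

*Step 3: induction.* It remains to prove $|\Phi^{(n)}_y(t)|\le c^{11/10}/|t|$. For $n=0$, the added uniform variable gives the bound $2c/|t|$.

If the claim holds for $n$, then so do (15) and (16), and hence $\int|\mathcal F''|\le C\sqrt F$. Integrating by parts and averaging over $D=k$, we obtain
$$|\Phi_y^{(n+1)}(t)|\le\frac{C\sqrt F}{\alpha|t|}\le\frac{c^{11/10}}{|t|}.$$
No constant depends on $n$. Letting $n\to\infty$ proves (15), and Step 1 then gives (16). ∎

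### C. The theta-function expansion

A node with $w$ average neighbors would have shifted centrality
$$z(w)=\frac{1+\alpha\bar\mu w}{1-\alpha^2\bar Vw}.$$
We use $w$ as an increasing coordinate on the centrality axis, and define $W$ by $x_o=z(W)$. Our window is $J=[a'c,b'c]$. By (16) and the tail bound on $p$, we have $\mathbb P(W\notin J)\le Ce^{-\epsilon c/F}$.

For $w\in J$, set
$$u=\frac wc,\qquad s=\theta^2Fu,\qquad q=e^{-2\pi^2s},\qquad\varphi=w-\theta^2u\log u.$$
Let $p(w)$ be the Gamma-function interpolation of (12). The quantity that locates the peaks is the slope
$$S(w)=\frac d{dw}\log P(z(w)-1).$$

**Theorem 3.** *For the degree distribution (12), uniformly in $w\in J$,*
$$P(z(w)-1)=\frac{1-\theta}\alpha\,p(w)\,e^{\theta^2u\log^2u/(2F)}\,\Theta_s(\varphi)\big(1+\tilde O(c^{-1/2})\big). \tag{19}$$
*Furthermore, with $\mathcal R=qc^{-1/2}+c^{-3/2}$,*
$$\begin{aligned}S(w)&=-\frac{\log u}F+\eta_s(\varphi)+\tilde O(\mathcal R+c^{-1}),\\ S'(w)&=-\frac1{Fw}+\eta_s'(\varphi)+\tilde O(\mathcal R),\\ S''(w)&=\eta_s''(\varphi)+\tilde O(\mathcal R).\end{aligned} \tag{20}$$

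*Proof.* Fix $\omega\in J$. Every approximation of a function of $w$ below holds at $w=\omega$, together with its first three derivatives. Let $f_k$ be the density of $W$ given the degree $k$, and put $f=\sum_kp(k)f_k$.

*Reduction to a fixed sum.* The definition of $z(w)$ says that $(z-1)/\alpha=w\,\mathbb EX(z)$. Define
$$Y(w)=\frac{X(z(w))}{\mathbb EX(z(w))}-1=\frac{(1-\alpha^2\bar Vw)\mu^\circ+\alpha(1+\alpha\bar\mu w)V^\circ}{\bar\mu+\alpha\bar V}.$$
Then (5) becomes
$$\mathbb P(W\le w\mid k)=\mathbb P\Big(\sum_{\ell\le k}Y_\ell(w)\le w-k\Big). \tag{21}$$
The variable $Y(w)$ is affine in $w$, with $\|\partial_wY\|_\psi=\tilde O(c^{-5/2})$. Write (21) as a Fourier integral, as in (18). Each derivative falling on $(\mathbb Ee^{itY(w)})^k$ costs $k|t|\,\tilde O(c^{-5/2})$. By (17), we may therefore replace $f_k(w)$ by the density of $\sum_{\ell\le k}Y_\ell(\omega)$ at $w-k$, with error $\tilde O(c^{-3/2})$.

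*Expansion of one bump.* Put $d=k-\omega$ and $L=\sqrt F(\log c)^{3/4}$, and suppose $|d|\le L$. Let $v=\operatorname{Var}Y(\omega)$ and $\sigma=v\omega$. By (14), $\sigma=s+\tilde O(c^{-1/2})$. The cumulants $\kappa_j$ of $Y(\omega)$ are $\tilde O(c^{-j/2})$. For $|t|\le\log c$, this gives
$$k\log\mathbb Ee^{itY(\omega)}=-\frac{(\sigma+vd)t^2}2+\omega\kappa_3\frac{(it)^3}6+\omega\kappa_4\frac{(it)^4}{24}+\tilde O(c^{-3/2}).$$
Larger frequencies are negligible by (17). Exponentiating and inverting, we obtain
$$f_k(w)=\Big(1+\frac{vd}2\partial_w^2+\sum_{j=3}^6e_j\partial_w^j\Big)g_\sigma(w-k)+\tilde O(c^{-3/2}), \tag{22}$$
where the coefficients $e_j=\tilde O(c^{-1/2})$ do not depend on $k$.

*Sum over degrees.* Let $\lambda=-(\log p)'(\omega)=F^{-1}\log(\omega/c)+O(1/c)$. For $|d|\le L$,
$$p(k)=p(\omega)e^{-\lambda d}\Big(1-\frac{d^2}{2F\omega}+\tilde O(c^{-2})\Big).$$
Since $Le^{|\lambda|L}=c^{o(1)}$, summation preserves the order of the error in (22).

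For $|d|>L$, concavity gives $p(k)\le p(\omega)e^{C|d|/F}$, and (16) gives $|f_k^{(r)}(\omega)|\le Ce^{-\epsilon d^2/F}$ for $r\le3$. Relative to $p(\omega)$, these terms sum to less than any power of $1/c$. The same holds for the corresponding Gaussian terms. Therefore
$$\frac{f(w)}{p(\omega)}=\mathcal D\sum_{k\in\mathbb Z}e^{-\lambda(k-\omega)}g_\sigma(w-k)+\tilde O(c^{-3/2}),$$
where
$$\mathcal D=1-\frac{\partial_\lambda^2}{2F\omega}-\frac v2\partial_\lambda\partial_w^2+\sum_{j=3}^6e_j\partial_w^j.$$
Completing the square, the sum equals $\Psi\,\Theta_\sigma(w-\lambda\sigma)$, with $\Psi=e^{-\lambda(w-\omega)+\lambda^2\sigma/2}$.

Now split $\Theta_\sigma=1+(\Theta_\sigma-1)$. Direct differentiation gives $\mathcal D\Psi=Q\Psi$, where $Q$ is quadratic in $w$ and
$$Q(\omega)=1+\tilde O(c^{-1/2}),\qquad Q'(\omega)=\tilde O(c^{-1}),\qquad Q''=-\frac1{F\omega}.$$
The operator $\mathcal D-1$ has coefficients $\tilde O(c^{-1/2})$, so it maps $\Psi(\Theta_\sigma-1)$ to $\tilde O(qc^{-1/2})$. Altogether,
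$$f(w)=p(\omega)\,\Psi(w)\big[Q(w)\,\Theta_\sigma(w-\lambda\sigma)+\tilde O(\mathcal R)\big]. \tag{23}$$

We have $P(z(w)-1)=f(w)/z'(w)$, where $z'=\alpha\bar\mu(1+O(1/c))$ and the derivatives of $\log z'$ are $O(c^{-2})$. Evaluate (23) and its logarithmic derivatives at $w=\omega$. In the theta terms, replacing $\sigma$ by $s$ and $\lambda\sigma$ by $\theta^2u\log u$ costs $\tilde O(qc^{-1/2})$. This gives (19) and (20). ∎

## VI. Number of peaks and the threshold for merging

Equation (20) describes a competition between the slope of the envelope and that of the ripple. A peak survives wherever the ripple is the steeper of the two.

**Theorem 4.** *Let the degrees follow (12), with $\alpha=\theta/c$ and $c\to\infty$. Let $\mathcal N$ be the number of peaks of $P$ in the window $z(J)-1$.*

*(i) If $F$ is fixed, and in particular in the Poisson case $F=1$, then*
$$\frac{\mathcal N}c\longrightarrow\kappa=\operatorname{Leb}\big\{u\in[a',b']:\ |\log u|<F\,M(\theta^2Fu)\big\}>0. \tag{24}$$

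*(ii) Suppose $F\to\infty$ with $F=c^{o(1)}$, and put $\Lambda=cFe^{-2\pi^2\theta^2F}$. If $\Lambda\to\infty$, then $\mathcal N\sim8\pi\Lambda$. If $\limsup\Lambda<1/(8\pi^2)$, then $\mathcal N=1$ for all large $c$.*

*Proof.* (i) Let $\Gamma(u)=FM(\theta^2Fu)-|\log u|$. By Lemma 1, the functions $FM(\theta^2Fu)\pm\log u$ are analytic and positive at $u=1$. Hence $\Gamma$ has finitely many zeros in $[a',b']$, and $\kappa>0$.

Cut $J$ into blocks of fixed integer length $n$. On each block, (20) shows that $S$ is within $o(1)$, in the $C^2$ norm, of a translate of $\eta_s-F^{-1}\log u$, with $u$ and $s$ frozen. Lemma 1 now gives the following, for fixed $\epsilon>0$ and large $c$.

- If $\Gamma(u)\ge\epsilon$, the comparison function has only simple zeros, with one downward crossing per period. The block contains $n+O(1)$ peaks.
- If $\Gamma(u)\le-\epsilon$, the block contains no peak.
- Every block contains $O(n)$ zeros of $S$, because $\eta_s'$ and $\eta_s''$ have no common zero.

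Letting $c\to\infty$, then $n\to\infty$, and then $\epsilon\to0$ proves (24).

(ii) Put $q_1=e^{-2\pi^2\theta^2F}$, so that $q=q_1^u$. By (7) and (20), every zero of $S$ satisfies
$$|\log u|\le13Fq+\tilde O(1/c).$$
Since $F^2q\le F^2q_1^a\to0$, this forces $F|u-1|\to0$ and hence $q\sim q_1$. All zeros therefore lie in
$$J_0=\{w:|w-c|\le15\Lambda+c^{1/10}\}\subset J.$$
Also $S(a'c)>0>S(b'c)$. Throughout $J_0$ we have $q\sim q_1$, and so
$$Fc\,S'(w)=-1-8\pi^2\Lambda\cos2\pi\varphi+o(1+\Lambda).$$
If $\limsup8\pi^2\Lambda<1$, then $S$ is strictly decreasing on $J_0$, and $\mathcal N=1$.

Suppose now that $\Lambda\to\infty$. We claim that, for some $w_*=c+\tilde O(1)$, uniformly on $J_0$,
$$\frac{S(w)}{q_1}=-\frac{w-w_*}\Lambda-4\pi\sin2\pi\varphi+o(1). \tag{25}$$
If $\Lambda\ge c^{1/10}$, this is the first line of (20), with $w_*=c$. If $\Lambda<c^{1/10}$, then $J_0$ has length $O(c^{1/10})$, and on it $\varphi=w+O(c^{-9/10})$. The second line of (20) gives
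$$Fc\,S'(w)=-1-8\pi^2\Lambda\cos2\pi w+O(c^{-1/3}).$$
Integrating from $w=c$, and using the first line of (20) at that point, proves (25).

By (20), we also have
$$S'/q_1=-8\pi^2\cos2\pi\varphi+o(1),\qquad S''/q_1=16\pi^3\sin2\pi\varphi+o(1).$$
The block argument of part (i) thus applies to $S/q_1$. It gives one peak per unit length where $|w-w_*|\le(4\pi-\epsilon)\Lambda$, none where $|w-w_*|\ge(4\pi+\epsilon)\Lambda$, and $O(\epsilon\Lambda)$ in between. Hence $\mathcal N\sim8\pi\Lambda$. ∎

Solving $\Lambda\asymp1$, we conclude that the peaks in the window merge at
$$F_*=\frac{\log c+\log\log c+O(1)}{2\pi^2\theta^2}. \tag{26}$$
For example, if $2\pi^2\theta^2F=\gamma\log c$, there are $c^{1-\gamma+o(1)}$ peaks for $0<\gamma<1$, and exactly one for $\gamma>1$.

## VII. Comparison with the rank-1 approximation and earlier simulations

For Poisson degrees, the rank-1 approximation of [2] replaces $P(K)$ by a Dirac comb of spacing $\alpha/(1-\alpha(1+c))$. Equation (19) confirms this spacing to leading order. It also supplies the shape of the teeth: near the center, each is a Gaussian whose standard deviation is $\theta$ times the spacing.

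By (6), the first harmonic of the ripple has relative amplitude $2e^{-2\pi^2\theta^2}$ at the center. At the parameters simulated in [2], this asymptotic formula gives the following values.

| $c$ | $\alpha$ | $\theta$ | $2e^{-2\pi^2\theta^2}$ |
|---|---|---|---|
| 10 | 1/40 | 0.25 | 0.58 |
| 20 | 1/50 | 0.40 | 0.085 |
| 35 | 1/40 | 0.875 | $5.5\times10^{-7}$ |

Raising $c$ at fixed $\alpha$ raises $\theta$, so the ripple quickly falls below the sampling noise. This accounts for the reported crossover. Our theorems are asymptotic, and do not determine the number of peaks at $c=35$. They show that at the same value of $\theta$, and for large enough $c$, the peaks are present in a number proportional to $c$.

## VIII. Conclusions and Outlook

We have counted the peaks of the Katz centrality distribution at large mean degree, for truncated Poisson and Conway–Maxwell–Poisson degrees, in a window carrying almost all of the mass. For Poisson degrees, the width of each bump stays comparable to the spacing between bumps, while the envelope flattens as $c$ grows. The ripple therefore always prevails near the center, and the number of peaks is linear in $c$. A single peak requires the logarithmic overdispersion (26). Theorem 1 shows that the ripple is also present on a single untruncated Erdős–Rényi graph with $\log N\le c=o(N)$.

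The count does not cover the extreme tails near and beyond the cutoffs, nor the regime $\alpha c\to0$. At fixed degree distribution, Theorem 2 shows that the peaks split into at least $\exp(\epsilon\log^2(1/\alpha))$ pieces as $\alpha\to0$, and the true growth rate remains to be found. It would also be useful to locate the merging threshold for heavy-tailed degree distributions.

## References

[1] L. Katz, Psychometrika **18**, 39 (1953).

[2] S. Bartolucci, F. Caravelli, F. Caccioli and P. Vivo, *Distribution of centrality measures on undirected random networks via cavity method*, arXiv:2402.10566.

[3] K. Dasaratha, *Distributions of centrality on networks*, arXiv:1709.10402.

[4] M. Avella-Medina, F. Parise, M. T. Schaub and S. Segarra, *Centrality measures for graphons: accounting for uncertainty in networks*, arXiv:1707.09350.

[5] Q. Liu, *Asymptotic properties and absolute continuity of laws stable by random weighted mean*, Stochastic Process. Appl. **95**, 83 (2001).

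[6] K. Leckey, *On densities for solutions to stochastic fixed point equations*, arXiv:1604.05787.

[7] J. Mei and Q. Liu, *Support, absolute continuity and harmonic moments of fixed points of the multivariate smoothing transform*, arXiv:2412.21173.

[8] D. E. Barton, *The modality of Neyman's contagious distribution of type A*, Trabajos de Estadística **8**, 13 (1957).

[9] N. Kashyap and M. Krishnapur, *How many modes can a mixture of Gaussians with uniformly bounded means have?*, arXiv:2005.01580.

[10] R. van der Hofstad, *Random Graphs and Complex Networks*, Vol. 2 (Cambridge University Press, 2024).

[11] H. Schmidt, *Disordered one-dimensional crystals*, Phys. Rev. **105**, 425 (1957).

[12] E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis*, 4th ed. (Cambridge University Press, 1927), Chapters XX–XXI.

[13] J. Lei and A. Rinaldo, *Consistency of spectral clustering in stochastic block models*, Ann. Statist. **43**, 215 (2015).

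[14] N. Fournier and J. Printems, *Absolute continuity for some one-dimensional processes*, Bernoulli **16**, 343 (2010).

[15] G. Shmueli, T. P. Minka, J. B. Kadane, S. Borle and P. Boatwright, J. R. Stat. Soc. C **54**, 127 (2005).

[16] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Sections 2.5–2.6.
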